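# Metric recovery from Markov processes on sparse directed graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Log co-occurrence counts of a random walk on a spatial graph are expected to measure squared geodesic distance. Hashimoto, Alvarez-Melis and Jaakkola derived such a Varadhan formula for graphs of polynomial degree, conditionally on an equicontinuity conjecture. We strengthen their result in three ways. First, we prove the formula without the conjecture, uniformly over all pairs of vertices, on manifolds with or without boundary. For kernels of bounded support it holds whenever the degree grows faster than $\log n$. Second, we settle the conjecture: it is true in the interior and false at the boundary. Third, we give an explicit window of walk lengths for which the formula holds. Over the class of spatial graphs, this window is optimal at the degrees considered previously, and optimal up to a logarithmic factor at all smaller polynomial degrees.

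## 1 Introduction

Many embedding algorithms run a random walk on a graph and fit vectors to the logarithms of its co-occurrence counts. Their geometric justification is Varadhan's formula [19], which says that the logarithm of a heat kernel at small times is proportional to a squared distance. A finite graph has no small-time limit of this kind. A short walk cannot reach its target, and a long walk forgets where it started.

Hashimoto, Alvarez-Melis and Jaakkola [10, Corollary 5] transferred the formula to directed spatial graphs with $n$ vertices and step length $g$. They require degree $k\gg n^{2/(d+2)}(\log n)^{d/(d+2)}$, and they treat a fixed finite set of vertices and walks of length $\Theta(g^{-2})$. They also assume that the rescaled transition probabilities are equicontinuous, as conjectured in [11, 12].

Later heat kernel results concern undirected graphs. They include Poincaré inequalities [7], uniform reconstruction of the manifold heat kernel [5], and decay and near-diagonal bounds at logarithmic degree [9]. For directed graphs, convergence is known for the generator [8] and for PageRank [20]. The embeddings of [13, 18] rest on Varadhan's formula for the continuum kernel, and [14] proves large deviations for walks on the manifold itself. To our knowledge, no earlier work gives the formula for individual transition probabilities of a directed sampled graph without the conjecture.

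We extend this theory in three ways. First, we prove the formula unconditionally and for all pairs of vertices when $k\gg\log n$ and the walk length satisfies
$$g^{-1}\ \ll\ t\ \ll\ \min\Big(g^{-2},\ g^{-1}\sqrt{k/\log n}\Big)$$
(Theorem 3). Second, we resolve the equicontinuity conjecture (Theorem 5). Third, we show that the restrictions on $t$ and $k$ are close to necessary (Theorem 6). Complete proofs are in the supplement.

## 2 Spatial graphs and their random walks

Let $M$ be a complete smooth Riemannian manifold of dimension $d\ge1$ with geodesic distance $\rho$. Let $D\subseteq M$ be a compact connected domain with smooth, possibly empty, boundary. The vertices $\mathcal X_n=\{x_1,\dots,x_n\}$ are drawn i.i.d. from a positive Lipschitz density $p$ on $D$.

**Definition 1** (Spatial graph [10]). *Given $\mathcal X_n$, the graph has each directed edge $x\to y$, $x\neq y$, independently with probability $h(\rho(x,y)^2/\sigma_n(x)^2)$. The scales $\sigma_n(x)>0$ may depend on all of $\mathcal X_n$.*

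We assume the following throughout.

- The kernel $h:[0,\infty)\to[0,1]$ has bounded variation and positive integral, and $h(u)\le Ce^{-cu}$.
- There are constants $g=g_n\to0$ and a continuous $\bar\sigma>0$ with $\max_{x\in\mathcal X_n}|\sigma_n(x)/g-\bar\sigma(x)|\to0$ almost surely.
- The degree parameter $k=ng^d$ satisfies $k/\log n\to\infty$. If $h$ has unbounded support, then also $k\ge n^\alpha$ for some $\alpha>0$.

Examples are $\varepsilon$-ball graphs, Gaussian kernel graphs, and directed $k$-nearest neighbor graphs on closed manifolds. Bounded variation replaces the piecewise continuity assumed in [10]. It serves only to control data-dependent scales, and piecewise continuity suffices when $\sigma_n$ is a deterministic function of position.

Let $P$ be the transition matrix of the simple random walk $X_t$, and write $\hat t=tg^2$. Let $\kappa$ be the probability density on $\mathbb R^d$ proportional to $h(|\xi|^2)$. Define
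$$m=\int\xi_1^2\,\kappa(\xi)\,d\xi,\qquad a(x)=m\bar\sigma(x)^2,\qquad \eta=g+\sqrt{\frac{\log n}{k}} .$$
Then $\eta\to0$, and the degree condition of [10] is equivalent to $\eta\sim g$. The metric to be recovered is
$$\rho_{\bar\sigma}(x,y)=\inf_\gamma\int_0^1\frac{|\dot\gamma(u)|}{\bar\sigma(\gamma(u))}\,du ,$$
where $\gamma$ ranges over paths in $D$ from $x$ to $y$.

## 3 Recovering geodesic distances from log transition probabilities

We proceed in two steps: (1) we compute the transition probabilities at intermediate times; (2) we combine such time intervals to cover macroscopic distances.

**(1) The walk at intermediate times:** Call an integer sequence $t=t_n$ *mesoscopic* if $t\to\infty$ and $t\eta^2\to0$. Let $b(x)$ be the distance from $x$ to $\partial D$, with $b=\infty$ if there is no boundary. The reflected Gaussian kernel is
$$\Phi_s(x,y)=(2\pi a(y)s)^{-d/2}\,e^{-\rho(x,y)^2/(2a(y)s)}\Big(1+e^{-2b(x)b(y)/(a(y)s)}\Big).$$

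**Theorem 2** (Local limit theorem). *There are constants $c,C>0$ such that, almost surely, the following holds for every mesoscopic $t$ and all large $n$. Uniformly over vertices $x,y$,*
$$nP^t(x,y)\le C\hat t^{-d/2}e^{-c\rho(x,y)^2/\hat t},\qquad n\,p(y)P^t(x,y)=\omega(y)\Phi_{\hat t}(x,y)+o(\hat t^{-d/2}).$$
*The numbers $\omega(y)$ lie in $[c,C]$ and tend to $1$ uniformly on compact subsets of $D\setminus\partial D$.*

The difficulty is that a directed walk has no explicit invariant measure. Heat kernel bounds for non-reversible lattice walks are expressed through a positive solution of the adjoint equation [15, 3]. We use a PageRank vector in that role, and we prove that it is bounded above and below at every vertex (Lemma S3.2). Nash's method [16, 4] then applies. Deducing a local limit from weak convergence and a regularity estimate is the strategy of [1, 2].

**(2) From local limits to distances:** Define the recovery error
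$$\operatorname{err}_n(t)=\max_{x,y\in\mathcal X_n}\left|\,\hat t\,\log\big(nP^t(x,y)\big)+\frac{\rho_{\bar\sigma}(x,y)^2}{2m}\right| .$$

**Theorem 3** (Unconditional Varadhan formula on graphs). *Almost surely, $\operatorname{err}_n(t)\to0$ for every integer sequence $t$ with*
$$tg\to\infty\qquad\text{and}\qquad tg\eta\to0. \tag{1}$$

*Proof outline.* Condition (1) says exactly that $(tg)^2$ is mesoscopic. For the lower bound, we cut the walk into blocks of about this length and apply Theorem 2 along a geodesic. For the upper bound, an exponential supermartingale controls all but the last block. Theorem 2 then supplies the factor $1/n$ needed to land on a single vertex. The full proof is in Section S4.

Since $\eta\to0$, sequences satisfying (1) always exist. Theorem 3 implies that the walk eventually has a unique stationary distribution $\pi$.

**Corollary 4.** *The following hold almost surely.*

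(a) *If $\eta=O(g)$, then $\lim_{\tau\downarrow0}\limsup_n\operatorname{err}_n(\lfloor\tau g^{-2}\rfloor)=0$.*

(b) *Under (1), the pointwise mutual information $\mathrm{PMI}_t(x,y)=\log(P^t(x,y)/\pi(y))$ satisfies $-2m\hat t\,\mathrm{PMI}_t(x,y)=\rho_{\bar\sigma}(x,y)^2+o(1)$ uniformly.*

*Proof.* If (a) failed, a diagonal sequence would contradict Theorem 3. For (b), choose $t'\gg t$ still satisfying (1). Stationarity gives $\min_xP^{t'}(x,y)\le\pi(y)\le\max_xP^t(x,y)$. Theorem 3 at these two times yields $\hat t\log(n\pi(y))\to0$ uniformly. □

Part (a) implies the conclusion of [10, Corollary 5], now for all pairs of vertices. The normalization printed there needs correcting: it has the opposite sign, omits the factor $2m$, and integrates $\bar\sigma$ instead of $1/\bar\sigma$.

## 4 The equicontinuity conjecture

Condition $(\star)$ of [12] conjectures that $y\mapsto nP^T(x,y)$ is eventually uniformly equicontinuous when $T=\Theta(g^{-2})$.

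**Theorem 5.** *Let $\eta=O(g)$. Almost surely, for every $\tau>0$ and every compact $D'\subseteq D\setminus\partial D$,*
$$\lim_{\delta\downarrow0}\ \limsup_n\ \sup\big|nP^T(x,y)-nP^T(x,y')\big|=0 .$$
*The supremum is over $T\ge\tau g^{-2}$, all vertices $x$, and all vertices $y,y'\in D'$ with $\rho(y,y')\le\delta$. With $D'=D$ and $T=\Theta(g^{-2})$, the statement is false for the undirected $\varepsilon$-ball graph on $D=[0,1]$.*

The conjecture therefore holds on every closed manifold. In the presence of a boundary the hypothesis of [10] can fail, while Theorem 3 still applies.

## 5 Limits of metric recovery

**Theorem 6.** *The following hold almost surely.*

(a) *If $\operatorname{err}_n(t)\to0$, then $tg^2\to0$.*

(b) *Suppose $\partial D=\emptyset$ and $h=1_{[0,1]}$. If $\operatorname{err}_n(t)\to0$, then $tg\to\infty$.*

(c) *Let $D=\mathbb R^d/\mathbb Z^d$, $p=1$ and $h=1_{[0,1]}$. Suppose $k\ge n^\alpha$ and $kg^2\log^2n\to0$. There are admissible scales with $\bar\sigma=1$, and times with $tg^2\to0$ and $tg\eta\asymp(\log n)^{3/2}$, for which $\operatorname{err}_n(t)\not\to0$.*

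**Walk length:** Consider $k$-nearest neighbor or $\varepsilon$-ball graphs on a closed manifold, at the degrees of [10]. By Theorems 3 and 6, the formula holds if and only if $g^{-1}\ll t\ll g^{-2}$.

**Degree:** If $k\le c\log n$ with $c$ small, the $\varepsilon$-ball graph on the torus has isolated vertices with high probability [17]. The order $\log n$ therefore cannot be lowered.

## 6 Discussion

Log co-occurrences recover geodesic distance almost down to the connectivity threshold, and they do so with walks much shorter than the diffusive time. The proof does not require the walk to have a diffusion limit.

Two questions are not settled here. In the sparse regime, a factor $(\log n)^{3/2}$ separates Theorem 3 from Theorem 6(c). That counterexample also uses specially chosen scales, so sparse $k$-nearest neighbor graphs may admit a longer window.

---

# Supplement

**Conventions:** We multiply all lengths by $1/g$, so a step has length of order one and the vertices have intensity $kp$. We write $|x-y|=\rho(x,y)/g$. Derivatives, volumes, $b$ and $\Phi_s$ now refer to this rescaled metric, while $\rho_{\bar\sigma}$ keeps its meaning. The limit in Theorem 2 becomes
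$$kp(y)P^t(x,y)=\omega(y)\Phi_t(x,y)+o(t^{-d/2}).$$

Put $\sigma_x=\sigma_n(x)/g$, $a_n(x)=m\sigma_x^2$ and $\kappa_\sigma(\xi)=\sigma^{-d}\kappa(\xi/\sigma)$. Norms of functions on the vertices refer to the pairing $\langle u,v\rangle=k^{-1}\sum_xu(x)v(x)$.

Constants $c,C$ depend only on the model unless a subscript says otherwise. Statements hold for large $n$, and $o(1)$ terms are uniform over vertices. Sections S2–S5 are deterministic on the almost sure event of Section S1. Their conclusions hold for all admissible sequences, and hence also along subsequences.

## S1 Local structure of the graph

**Counting:** Take a deterministic family of $O(n)$ subsets of $D$ whose volumes are bounded below. By Chernoff's bound and Borel–Cantelli, almost surely each member contains $(1+o(1))k\int p$ vertices, uniformly over the family. We apply this to partitions of $D$ into cells of diameter at most $1/j$, for every $j$, and to the cells of Lemma S2.1.

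Sums over vertices can thus be evaluated as Riemann sums. For fixed $r>0$, a ball centered in $D$ with radius $R\in[r,1/g]$ contains $\asymp kR^d$ vertices. For $1\le s\le g^{-2}$, the envelope $K_s^y(x)=s^{-d/2}e^{-|x-y|/\sqrt s}$ satisfies
$$\big\langle 1+|\cdot-y|/\sqrt s,\ K_s^y\big\rangle\le C,\qquad \langle e^{-b},K_s^y\rangle\le Cs^{-1/2}. \tag{S1}$$

**Charts:** Extend $b$ as a signed distance. Fix a small $c_0$ such that $b$ is smooth on $\{|b|<4c_0/g\}$, and put $\nu=\nabla b$ there. We call $\{|b|<c_0/g\}$ the collar. To each $y\in D$ we attach coordinates $x\mapsto\hat x$ and a smooth cutoff $\chi$.

- If $y$ is in the collar, we use Fermi coordinates $(u,b)$, where $u$ parametrizes the nearest boundary point. We normalize $u$ affinely so that $\hat y=(0,b(y))$ and the metric is Euclidean at $y$. The mirror point $y^*$ has coordinates $(0,-b(y))$. We take $\chi$ even in $b$.
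- Otherwise we use normal coordinates at $y$ and take $\chi$ supported away from $\partial D$. All terms involving $y^*$ are then omitted.

In both cases $\chi$ is supported in the chart, equals $1$ on $B(y,c/g)$, and has $j$-th derivatives $O(g^j)$. The metric coefficients are $\delta_{ij}+O(g|x-y|)$, and their derivatives are $O(g)$.

Let $\xi\in T_xM$ be a shortest vector with $\exp_x\xi=X_1$, where $X_0=x$.

**Lemma S1.1** (One and two steps). *Almost surely the following hold for all vertices.*

(a) *The out-degree $\deg(x)$ is $\asymp k$, and the in-degree is $(1+o(1))\deg(x)$. All row and column sums of $P(x,y)e^{c|x-y|^2}$ are at most $C$.*

(b) *There is $\beta(x)\in[0,Ce^{-cb(x)^2}]$, zero outside the collar, such that*
$$\mathbb E_x\xi=\beta\nu+O(\eta),\qquad \mathbb E_x\xi\xi^{\top}=a_nI+O(\eta+e^{-cb^2}),\qquad \mathbb E_x\xi\xi^{\top}\preceq(a_n+C\beta+C\eta)I .$$

(c) *There is $r_0>0$ with $P^2(x,y)\ge c/k$ whenever $|x-y|\le r_0$.*

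(d) *For fixed even $L$, $kp(y)P^L(x,y)=\kappa_{\bar\sigma(y)}^{*L}(|x-y|)+o(1)$, uniformly for $y$ in a compact subset of $D\setminus\partial D$.*

*Proof.* Eventually every $\sigma_x$ lies in a fixed compact interval $\Sigma\subset(0,\infty)$. Let $A$ be the adjacency matrix.

*Randomness of the edges.* By a union bound, no edge is longer than $\ell_n$, where $\ell_n=C$ for bounded support and $\ell_n=C\sqrt{\log n}$ otherwise. Choose $c$ so small that $e^{c\ell_n^2}\le\sqrt{k/\log n}$ and that $h(r^2/\sigma^2)e^{2cr^2}$ has Gaussian decay for $\sigma\in\Sigma$.

Condition on the points, and let $|f(z)|\le Ce^{c|x-z|^2}$. Consider the sums
$$\sum_zA_{xz}f(z),\qquad \sum_zA_{zx}f(z),\qquad \sum_zA_{xz}A_{zy}.$$
Discarding edges longer than $\ell_n$ changes their means negligibly. Each sum then has independent terms of size $O(\sqrt{k/\log n})$ and variance $O(k)$. By Bernstein's inequality it lies within $Ck\eta$ of its mean, except with probability $O(n^{-5})$. We use only $O(n^2)$ such sums.

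*Randomness of the points.* Let $f(\xi)$ be $1$, $\xi_i$ or $\xi_i\xi_j$, and let $\xi_z$ be a shortest preimage of $z$ under $\exp_x$. Cut $\Sigma$ into $n$ equal intervals. On each, let $h^+(r)$ and $h^-(r)$ be the supremum and infimum of $h(r^2/\sigma^2)$. Bounded variation and the tail bound give
$$\int(h^+-h^-)(|\xi|)\,(1+|\xi|^2)\,d\xi\le C(\log n)^{d+2}/n=O(\eta).$$
Condition on $x$ and apply Bernstein's inequality to $h^\pm$ times the positive and negative parts of $f$. This gives, simultaneously for all vertices $x$ and all $\sigma\in\Sigma$,
$$k^{-1}\sum_{z\ne x} h(|\xi_z|^2/\sigma^2)f(\xi_z)=\int_Dh(|\xi_z|^2/\sigma^2)f(\xi_z)p(z)\,dz+O(\eta).$$

*The integrals.* The region $|\xi|\ge c/g$ contributes $O(g)$. Elsewhere the volume element is $1+O(g^2|\xi|^2)$ and $p(z)=p(x)+O(g|\xi|)$. In the collar,
$$b(z)=b(x)+\xi\cdot\nu+O(g|\xi|^2).$$
The set $\{|b(x)+\xi\cdot\nu|\le Cg|\xi|^2\}$ has Gaussian measure $O(g)$, even with a polynomial weight. Hence $\deg(x)\asymp k$. Up to $O(\eta)$, the first two moments of $\xi$ are those of $\kappa_{\sigma_x}$ conditioned on $\{\xi\cdot\nu>-b(x)\}$. Outside the collar there is no conditioning.

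Let $q\le\min(1/2,Ce^{-cb^2})$ be the mass removed by the conditioning. By symmetry the conditional mean is $\beta\nu$, where
$$\beta=(1-q)^{-1}\int_{\xi\cdot\nu>b}(\xi\cdot\nu)\,\kappa_{\sigma_x}(\xi)\,d\xi .$$
The conditional mean of $\xi\cdot\nu$ given $\xi\cdot\nu>b$ is nondecreasing in $b$, so $\beta\ge cq$. The conditional second moment matrix is at most $a_nI/(1-q)\preceq(a_n+C\beta)I$. Together with the Gaussian tails, this proves (b). The row and column bounds in (a) follow from the edge estimate and $\deg\asymp k$.

*Remaining claims.* Near $y$ we have $\sigma_z=\bar\sigma(y)+o(1)$. Put $H(r)=h(r^2/\bar\sigma(y)^2)$, which is Riemann integrable. By the edge estimate and Riemann sums, the in-degree and out-degree of $y$ both equal $kp(y)\int_DH(|z-y|)\,dz+o(k)$. This completes (a). In the same way,
$$\sum_zA_{xz}A_{zy}=kp(y)\int_DH(|x-z|)H(|z-y|)\,dz+o(k).$$
Since $H$ is bounded below on some interval, the integral is bounded below for small $|x-y|$. This proves (c). In the interior, dividing by the degrees gives (d) for $L=2$. The function $\kappa^{*2}$ is uniformly continuous, so Riemann sums and the tail bounds in (a) give (d) by induction. □

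## S2 Gaussian upper bounds from an almost invariant weight

Define the energy $\mathcal E(u)=k^{-2}\sum_{|x-y|\le r_0/2}(u(x)-u(y))^2$.

**Lemma S2.1** (Comparison of energies). *For all $R\ge1$,*
$$k^{-2}\sum_{|x-y|\le R}(u(x)-u(y))^2\le CR^{d+2}\mathcal E(u).$$

*Proof.* We use canonical paths. Before rescaling, cover $D$ by the relative interiors of finitely many bi-Lipschitz images of a cube. Every pair with $|x-y|\le c/g$ lies in one image. Subdivide each cube into a grid with $\asymp1/g$ cells per side, fine enough that the union of two adjacent cells has diameter at most $r_0/2$. Each cell contains $\asymp k$ vertices.

Suppose $R\le c/g$. Join the cells of $x$ and $y$ by changing one coordinate at a time, and pick a uniform vertex in each intermediate cell. The path has at most $CR$ steps. Each pair of adjacent cells lies on at most $CR^{d+1}$ such cell paths. Cauchy–Schwarz and averaging give the claim.

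For larger $R$, join any two vertices through boundedly many overlapping balls of radius $c/(4g)$, each containing $\asymp n$ vertices. The same averaging bounds the sum over all pairs by $Cg^{-d-2}\mathcal E(u)$. □

Summing $u(x)^2\le(u(x)-u(y))^2+2u(x)u(y)$ over $|x-y|\le R$ gives the Nash inequality
$$\|u\|_2^2\le CR^2\mathcal E(u)+CR^{-d}\|u\|_1^2,\qquad1\le R\le1/g. \tag{S2}$$

**Lemma S2.2** (Displacement). *For $1\le t\le\eta^{-2}$ and $R\geq 0$, $\mathbb P_y(|X_t-y|\ge R)\le Ce^{-cR^2/t}$.*

*Proof.* In the chart of $y$, set
$$\varphi(x)=\chi(x)\Big[(t+|\hat x-\hat y|^2)^{-1/2}+(t+|\hat x-\hat y^*|^2)^{-1/2}\Big]^{-1}+\frac{1-\chi(x)}g .$$
On $D$ we have $\varphi\asymp\sqrt t+|x-y|$. On $M$ we have $|\nabla\varphi|\le C$ and $|\nabla^2\varphi|\le Ct^{-1/2}$. The normal derivative vanishes on $\partial D$, so $|\nu\cdot\nabla\varphi|\le Cbt^{-1/2}$ at vertices in the collar.

Lemma S1.1(b) now gives $P\varphi-\varphi\le C(t^{-1/2}+\eta)\le Ct^{-1/2}$. The increments of $\varphi(X_j)$ are uniformly sub-Gaussian by Lemma S1.1(a). Therefore, for all $\theta\ge0$,
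$$\mathbb E_ye^{\theta\varphi(X_t)}\le e^{C\theta\sqrt t+C\theta^2t}.$$
Chernoff's bound concludes the proof. □

**Lemma S2.3** (Gaussian upper bound). *Let $w$ be a function on the vertices with $C_0^{-1}\le w\le C_0$ and $wP\le(1+\lambda)w$, where $\lambda>0$. For $2\le t\le\min(\lambda^{-1},\eta^{-2})$,*
$$kP^t(x,y)\le Ct^{-d/2}e^{-c|x-y|^2/t}. \tag{S3}$$
*If also $t\ge8$, then for each $y$ there is $s\in[t/2,t]$ with $\mathcal E(kP^s(\cdot,y))\le Ct^{-1-d/2}$. The constants may depend on $C_0$.*

*Proof.* Put $Q=(1+\lambda)^{-2}P^2$ and $Q^*(y,x)=w(x)Q(x,y)/w(y)$. Both kernels have row sums at most $1$, and $wQ\le w$, $wQ^*\le w$. Both are at least $c/k$ on pairs at distance at most $r_0$. Consider the identity
$$(Qu)^2(x)=Q1(x)\,Q(u^2)(x)-\tfrac12\sum_{y,z}Q(x,y)Q(x,z)(u(y)-u(z))^2 .$$
When $|y-z|\le r_0/2$, at least $ck$ vertices $x$ lie within $r_0$ of both. Hence
$$\langle w,(Qu)^2\rangle\le\langle w,u^2\rangle-c\,\mathcal E(u). \tag{S4}$$

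Let $u\ge0$ with $\langle w,u\rangle=1$, and put $e_j=\langle w,(Q^ju)^2\rangle$. Then $\|Q^ju\|_1\le C$, and $e_1\le C$ because $Q\le C/k$. Apply (S2) with $R=(C_1/e_j)^{1/d}$ for a large constant $C_1$. With (S4), this gives $e_j-e_{j+1}\ge ce_j^{1+2/d}$ as long as $e_j\ge C_1g^d$. Thus $e_j\le Cj^{-d/2}$ for $1\le j\le g^{-2}$.

The same argument applies to $Q^*$, so duality gives $kQ^{2j}(x,y)\le Cj^{-d/2}$. Since $\max P^t$ is nonincreasing in $t$ and $(1+\lambda)^t\le e$, we obtain $kP^t\le Ct^{-d/2}$. Summing (S4) over the iterates $t/4\le j\le t/2$, starting from a point mass at $y$, gives the energy bound.

For the Gaussian factor, let $N_t(R)=\max\{kP^t(x,y):|x-y|\ge R\}$. Split the walk at time $\lfloor t/2\rfloor$, according to whether it has moved by $R/4$. Lemma S2.2 gives
$$N_t(R)\le N_{\lceil t/2\rceil}(3R/4)+Ct^{-d/2}e^{-cR^2/t}.$$
Also $N_2(R)\le Ce^{-cR^2}$ by the row and column bounds of Lemma S1.1(a). Iterating down to time $2$ yields
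$$N_t(R)\le Ct^{-d/2}\sum_{j\ge0}2^{jd/2}\exp\big(-c(9/8)^jR^2/t\big).$$
This proves (S3) for $|x-y|^2\ge t$. The other case follows from $kP^t\le Ct^{-d/2}$. □

The weight $w=\deg/k$ satisfies $wP=(1+o(1))w$ by Lemma S1.1(a). Consequently **(S3) holds for each fixed $t\ge2$ and all large $n$, with constants independent of $t$.** The next section uses this to construct a weight that works at all mesoscopic times.

## S3 PageRank and the local limit theorem

Let $\gamma_s$ be the centered Gaussian density on $\mathbb R^d$ with covariance $a(y)sI$. As in the classical parametrix method, we freeze the coefficients at $y$ and define
$$F_s^y(x)=\chi(x)\big[\gamma_s(\hat x-\hat y)+\gamma_s(\hat x-\hat y^*)\big].$$

Let $S=o(\eta^{-2})$. On balls of radius $O(\sqrt S)$, the functions $p$ and $a_n$ and the metric coefficients are constant up to $o(1)$. The bracket above has integral $1$ over the half-space, or over $\mathbb R^d$ for an interior chart. So, uniformly for $1\le s\le S$,
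$$\langle1,F_s^y\rangle=p(y)+o(1),\qquad F_s^y(x)=\Phi_s(x,y)+o(s^{-d/2})=F_s^x(y)+o(s^{-d/2}). \tag{S5}$$
For the same reason, $|a_n/a(y)-1|K_s^y$ has $\ell^1$ norm $o(1)$ and maximum $o(s^{-d/2})$.

**Lemma S3.1** (One step of the heat equation). *For $1\le s\le S$, at every vertex,*
$$(P-I)F_s^y=\frac{a_n}{a(y)}(F^y_{s+1}-F^y_s)+O\Big(\big(s^{-3/2}+\eta s^{-1/2}+s^{-1}e^{-b}\big)K_s^y\Big).$$

*Proof.* For $x\in D$ we have $|x-y^*|\ge b(y)$, and hence $|x-y|\le3|x-y^*|$. Gaussian derivative bounds then give, for $x\in D$, $z\in M$ and $j\le3$,
$$|\nabla^jF_s^y(z)|\le Cs^{-j/2}K_s^y(x)\,e^{3|z-x|}. \tag{S6}$$

Expand $F_s^y$ to second order along the geodesic from $x$ to $X_1$. By (S6) and Lemma S1.1(a), the expected remainder is $O(s^{-3/2}K_s^y)$.

The normal derivative of $F_s^y$ vanishes on $\partial D$. Integrating (S6) along the normal geodesic gives
$$\beta\,|\nu\cdot\nabla F_s^y|\le C\beta\, be^{3b}s^{-1}K_s^y\le Cs^{-1}e^{-b}K_s^y .$$
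By Lemma S1.1(b), $(P-I)F_s^y$ therefore equals $\tfrac12a_n\Delta F_s^y$ up to the stated error.

Replacing $\Delta$ by the coordinate Laplacian and dropping derivatives of $\chi$ costs $O(gs^{-1/2}K_s^y)$. Finally, $\tfrac12a(y)\Delta\gamma_s=\partial_s\gamma_s$, and $\partial_sF_s^y=F_{s+1}^y-F_s^y+O(s^{-2}K_s^y)$. □

**Lemma S3.2** (PageRank is bounded above and below). *Let $\lambda\to0$ with $\eta^2/\lambda\to0$. Let $w=\lambda\sum_{j\ge0}(1+\lambda)^{-j-1}\mathbf 1P^j$, so that*
$$(1+\lambda)w=\lambda\mathbf 1+wP. \tag{S7}$$
*Then $c\le w\le C$ for large $n$, with constants independent of the sequence $\lambda$. Moreover $w\to1$ uniformly on compact subsets of $D\setminus\partial D$.*

*Proof.* Put $q=(1+\lambda)^{-1}$ and $W=\max w$. Since $w$ has average $1$, we have $W\ge1$. Choose $S$ with $\lambda^{-1}\ll S\ll\eta^{-2}$. For a fixed even $L$, define
$$f=\sum_{s=L}^{S-1}q^{s-L}F_s^y .$$

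*A smoothed estimate.* Summation by parts gives
$$\sum_{s=L}^{S-1}q^{s-L}(F_{s+1}^y-F_s^y)=\lambda f-(1+\lambda)\big(F_L^y-q^{S-L}F_S^y\big).$$
By (S1), the errors in Lemma S3.1 have total $\ell^1$ norm at most
$$C\sum_{s=L}^S(s^{-3/2}+\eta s^{-1/2})\le CL^{-1/2}+o(1).$$
The functions $\lambda f$ and $F_L^y$ are dominated by mixtures of envelopes $K_s^y$ of bounded total weight. So replacing $a_n/a(y)$ by $1$ after the summation costs $o(1)$ in $\ell^1$. Since $q^{S-L}\to0$, we obtain
$$\|\lambda f-(P-I)f-F_L^y\|_1\le CL^{-1/2}+o(1).$$
By (S7) and (S5), $\langle w,\lambda f-(P-I)f\rangle=\lambda\langle1,f\rangle=p(y)+o(1)$. Therefore
$$|\langle w,F_L^y\rangle-p(y)|\le W\big(CL^{-1/2}+o(1)\big). \tag{S8}$$

*Upper bound.* Iterate (S7) $L$ times. The column sums of $P$ are bounded, so
$$w=q^LwP^L+o(1). \tag{S9}$$
By (S3) at the fixed time $L$, we have $wP^L(y)\le C\langle w,K_L^y\rangle$. Cover the vertices by balls of radius $\sqrt L$ around a maximal $\sqrt L$-separated set of vertices $z$. On each ball $F_L^z\ge cL^{-d/2}$, so
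$$\langle w,K_L^y\rangle\le C\max_z\langle w,F_L^z\rangle .$$
None of these constants depends on $L$. Combining with (S8) gives $W\le C+W(CL^{-1/2}+o(1))$. Taking $L$ large proves $W\le C$.

*Lower bound.* Fix $L$ so large that (S8) gives $\langle w,F_L^y\rangle\ge p(y)/2$. Since $W\le C$, there is a fixed $R$ with $\langle w,1_{B(y,R)}\rangle\ge c$. Chaining Lemma S1.1(c) through balls of radius $r_0/4$ gives a fixed $j$ such that $P^{2j}(x,y)\ge c/k$ whenever $|x-y|\le R$. Hence $w(y)\ge q^{2j}wP^{2j}(y)\ge c$.

*Interior limit.* For $y$ in a compact interior set, Lemma S1.1(a) and (d) give
$$\|kp(y)P^L(\cdot,y)-F_L^y\|_1\le C\delta_L+o(1).$$
Here $\delta_L$ is the $L^1$ distance between $\kappa^{*L}$ and the centered Gaussian with the same covariance. For a bounded density with finite variance, the densities of the normalized sums converge uniformly to the Gaussian density [6, Chapter XV]. Scheffé's lemma then gives $\delta_L\to0$. By (S8) and (S9),
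$$|w(y)-1|\le C(\delta_L+L^{-1/2})+o(1).$$
Let $n\to\infty$ and then $L\to\infty$. □

**Proof of Theorem 2.** Take $\lambda=\eta/\sqrt t$, so that $\eta^2\ll\lambda\ll1/t$. The weight of Lemma S3.2 satisfies the hypotheses of Lemma S2.3. This proves (S3) at all times from $2$ to $t$, and in particular the upper bound in the theorem.

*Column sums.* By (S7), $wP^{j+1}-wP^j=\lambda(w-\mathbf 1)P^j$. This is $O(\lambda)$ for $j\le t$, because $|w-1|\le Cw$ and $wP^j\le(1+\lambda)^jw$. So $wP^s=w+o(1)$ for $s\le t$. It follows that
$$\omega_s(y):=\sum_xP^s(x,y)\in[c,C].$$
By (S3) and the interior limit of $w$, also $\omega_s=1+o(1)$ on compact interior sets. Both statements are uniform in $2\le s\le t$.

*Evolution of Gaussians.* Fix $\zeta\in(0,1)$ and put $r=\lceil\zeta t\rceil$. For $r\le s\le r+t$, Lemma S3.1 and the bound $|F_{s+1}^z-F_s^z|\le Cs^{-1}K_s^z$ give
$$|PF_s^z-F_{s+1}^z|\le C_\zeta\,t^{-1-d/2}\big(o(1)+e^{-b}\big).$$
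By (S3) and (S1), $P^je^{-b}\le C(1+j)^{-1/2}$ for $j\le t$. Telescoping, as in Lindeberg's method, yields
$$P^jF_r^z=F_{r+j}^z+o(t^{-d/2})\qquad(j\le t). \tag{S10}$$

*Smoothing.* Define $\mathcal Mu=k^{-1}\sum_zu(z)F_r^z/p(z)$. By (S5) and the envelope bound, $\mathcal M1=1+o(1)$. Summing Lemma S2.1 over the radii $j\sqrt r$ gives
$$k^{-2}\sum_{x,z}K_r^z(x)(u(x)-u(z))^2\le Cr\,\mathcal E(u).$$
By Cauchy–Schwarz,
$$\|\mathcal Mu-u\|_2\le C\sqrt{r\,\mathcal E(u)}+o(1)\|u\|_2 .$$

Fix $\epsilon\in(0,1/2)$. Lemma S2.3 provides $s\in[\epsilon t/3,\epsilon t]$ such that $u=kP^s(\cdot,y)$ satisfies $\mathcal E(u)\le C_\epsilon t^{-1-d/2}$ and $\|u\|_2^2\le C_\epsilon t^{-d/2}$. By (S3), $\|P^{t-s}v\|_\infty\le Ct^{-d/4}\|v\|_2$ for every $v$. Apply this to $v=u-\mathcal Mu$, and apply (S10) to $\mathcal Mu$. We get
$$kP^t(x,y)=P^{t-s}u(x)=\frac1k\sum_zu(z)\frac{F^z_{t-s+r}(x)}{p(z)}+\big(O_\epsilon(\sqrt\zeta)+o(1)\big)t^{-d/2}.$$

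With $a$ frozen, $z\mapsto\Phi_t(x,z)$ is $Ct^{-(d+1)/2}$-Lipschitz. For the reflected term this uses $b(x)^2\le|x-z|^2+4b(x)b(z)$. Thus (S5) gives
$$\left|\frac{F^z_{t-s+r}(x)}{p(z)}-\frac{\Phi_t(x,y)}{p(y)}\right|\le Ct^{-d/2}\Big(\frac{|z-y|}{\sqrt t}+\epsilon+\zeta+o(1)\Big).$$
Since $u\le CK_s^y$ and $\langle1,u\rangle=\omega_s(y)$, we conclude from (S1) that
$$t^{d/2}\big|kp(y)P^t(x,y)-\omega_s(y)\Phi_t(x,y)\big|\le C\sqrt\epsilon+C_\epsilon\sqrt\zeta+o(1).$$
Choose $\epsilon$ small and then $\zeta$ small. Letting both tend to zero sufficiently slowly with $n$, and setting $\omega(y)=\omega_s(y)$, proves the theorem. □

## S4 Proof of Varadhan's formula

Assume (1), so that $\hat t\le tg\eta\to0$. Fix $\epsilon\in(0,1)$ and write $\varrho=\rho_{\bar\sigma}(x,y)$. All estimates below are uniform in $x,y$.

**Lower bound:** Theorem 2 implies that, for every mesoscopic $T$, every fixed $R$ and large $n$,
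$$kP^T(u,v)\ge cT^{-d/2}e^{-|u-v|^2/(2a(v)T)}\qquad\text{if }|u-v|\le R\sqrt T. \tag{S11}$$
The constant $c$ depends on neither $R$ nor the sequence $T$.

Put $N=\lfloor\epsilon/\hat t\rfloor\to\infty$ and $T=\lfloor t/N\rfloor\sim(tg)^2/\epsilon$. Split the walk into $N$ blocks of length $T$ or $T+1$. Both lengths are mesoscopic by (1).

Choose equally spaced points $x=z_0,\dots,z_N=y$ on a minimizing path of the compact length space $(D,\rho_{\bar\sigma})$. By uniform continuity of $\bar\sigma$,
$$|z_i-z_{i-1}|\le(\bar\sigma(z_i)+o(1))\frac{\varrho}{gN}\le C\sqrt{T/\epsilon}.$$
For vertices $u\in B(z_{i-1},\sqrt T)$ and $v\in B(z_i,\sqrt T)$, it follows that
$$\frac{|u-v|^2}{2a(v)T}\le\frac{\varrho^2}{2mg^2N^2T}+C\epsilon^{-1/2}.$$
Each ball contains at least $ckT^{d/2}$ vertices. Apply (S11) to each block and sum over the vertices of the $N-1$ intermediate balls. This gives
$$nP^t(x,y)\ge(g^2T)^{-d/2}\exp\Big(-\frac{\varrho^2}{2mg^2NT}-CN\epsilon^{-1/2}\Big).$$
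Now $g^2T\le1$, $NT\sim t$ and $N\hat t\le\epsilon$. Hence
$$\hat t\log(nP^t(x,y))\ge-\frac{\varrho^2}{2m}-C\sqrt\epsilon-o(1). \tag{S12}$$

**Upper bound:** We first construct a test function, working in the original metric. For each $x_0$ in a finite $\epsilon$-net of $(D,\rho_{\bar\sigma})$, there is a smooth $f$ with
$$|f-\rho_{\bar\sigma}(x_0,\cdot)|\le\epsilon\ \text{ and }\ \bar\sigma|\nabla f|\le1+\epsilon\ \text{ on }D,\qquad \nu\cdot\nabla f\le-\epsilon'<0\ \text{ near }\partial D .$$
To see this, take a smooth $\psi$ with $0\le\psi'\le1$, equal to $2\delta$ on $[0,\delta]$ and to the identity beyond $3\delta$. In Fermi coordinates define $\Pi(u,b)=(u,\psi(b))$, and extend $\Pi$ by the identity. It maps $D$ into a compact interior set, moves points by at most $2\delta$, and has differential of norm at most $1+O(\delta)$.

The function $\rho_{\bar\sigma}(x_0,\cdot)$ has gradient at most $1/\bar\sigma$ almost everywhere. Mollify it near $\Pi(D)$ and compose with $\Pi$. The result has zero normal derivative near $\partial D$. Now subtract a small multiple of a smooth function that equals $b$ near $\partial D$. For small $\delta$ this gives $f$, which we extend to $M$ with compact support. Without a boundary, mollification alone suffices.

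Return to the rescaled metric. Choose $x_0$ within $\epsilon$ of $x$, and put $\varphi=f/g$. Then
$$\bar\sigma|\nabla\varphi|\le1+\epsilon\ \text{ on }D,\qquad|\nabla^2\varphi|\le C_\epsilon g,\qquad\varphi(y)-\varphi(x)\ge(\varrho-4\epsilon)/g .$$
Let $Z=\varphi(X_1)-\varphi(X_0)$. From any starting vertex, Lemma S1.1 gives
$$|Z|\le C_\epsilon|\xi|,\qquad \mathbb EZ\le-\epsilon'\beta+C_\epsilon\eta,\qquad\mathbb EZ^2\le m(1+2\epsilon)^2+C\beta .$$
Here we used that $\beta\le C_\epsilon\eta$ outside the fixed neighborhood of $\partial D$ on which $\nu\cdot\nabla f\le-\epsilon'$.

Take $\theta=\varrho/(mtg)$, which tends to $0$, and expand $e^{\theta Z}$ to second order. The expected remainder is $O_\epsilon(\theta^3)$. The boundary terms satisfy $-\epsilon'\beta\theta+C\beta\theta^2\le0$, so the inward drift offsets any extra variance at the boundary. Therefore
$$\mathbb Ee^{\theta Z}\le\exp\big(\tfrac12m(1+3\epsilon)^2\theta^2+C_\epsilon\theta\eta\big).$$

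Now let $T=\lceil(tg)^2\rceil$. This time is mesoscopic and satisfies $T\le t$, $\theta^2T\le C$ and $g^2T\ge\hat t^2$. By Theorem 2 and the Lipschitz bound on $\varphi$,
$$nP^T(z,y)\le C\hat t^{-d}e^{-c|z-y|^2/T}\le C_\epsilon\hat t^{-d}e^{\theta(\varphi(z)-\varphi(y))}.$$
Average this over $z=X_{t-T}$ to obtain
$$\log(nP^t(x,y))\le C_\epsilon+d\log(1/\hat t)-\frac{\theta(\varrho-4\epsilon)}g+\tfrac12m(1+3\epsilon)^2\theta^2t+C_\epsilon\theta\eta t .$$
Multiply by $\hat t$. Since $\hat t\,\theta\eta t\le Ctg\eta\to0$, we get
$$\hat t\log(nP^t(x,y))\le-\frac{\varrho^2}{2m}+C\epsilon+o(1).$$
As $\epsilon$ is arbitrary, this and (S12) prove Theorem 3. □

## S5 Equicontinuity

**Proof of Theorem 5.** Let $B_n=n\max P^{\lfloor\tau g^{-2}/2\rfloor}$. By monotonicity of the maximum and Theorem 2, eventually $B_n\le C(tg^2)^{-d/2}$ for every mesoscopic $t$. Because $\eta=O(g)$, the quantity $tg^2$ may tend to zero arbitrarily slowly. So $B_n$ is bounded.

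Take any sequences of vertices $y,y'\in D'$ with $\rho(y,y')\to0$. Choose a mesoscopic $t\gg|y-y'|^2$. The local limit in Theorem 2 on balls of radius $O(\sqrt t)$, and its Gaussian bound outside them, give
$$\sum_z|P^t(z,y)-P^t(z,y')|\to0 .$$
For $T\ge\tau g^{-2}$ we have $nP^{T-t}(x,z)\le B_n$. Hence $|nP^T(x,y)-nP^T(x,y')|\to0$, uniformly in $x$ and $T$. This proves the first claim.

For the counterexample take $D=[0,1]$, $p=1$, $h=1_{[0,1]}$ and $\sigma_n=g$. Pick vertices $y_0,y_1$ at rescaled positions $o(1)$ and $3+o(1)$. By Riemann sums,
$$\sum_zP(z,y_0)\to\int_0^1\frac{du}{1+u}=\log2,\qquad\sum_zP(z,y_1)\to1 .$$
Let $T=\lceil\tau g^{-2}\rceil$ and $v_T=nP^T(x,\cdot)$. Since $\min P^T$ is nondecreasing in $T$, Corollary 4(a) shows that $v_T$ is bounded away from zero. It is also bounded above by $B_n$. If $v_T$ were equicontinuous, then
$$v_{T+1}(y_1)-v_{T+1}(y_0)=(1-\log2)\,v_T(y_0)+o(1).$$
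As $\rho(y_0,y_1)\to0$, the functions $v_T$ and $v_{T+1}$ cannot both be equicontinuous. □

## S6 Necessity of the conditions on the walk length

**Proof of Theorem 6(a).** Suppose $\hat t\ge\tau>0$ along a subsequence, and fix a vertex $x$. The average of $\rho_{\bar\sigma}(x,y)^2$ over vertices $y$ is bounded below. On a bounded interval $[0,C/\tau]$ we have $e^{-u}\le1-c_\tau u$. Therefore
$$1=\sum_yP^t(x,y)\le e^{\operatorname{err}_n(t)/\hat t}\,\frac1n\sum_ye^{-\rho_{\bar\sigma}(x,y)^2/(2m\hat t)}\le e^{(\operatorname{err}_n(t)-c_\tau)/\hat t}.$$
So $\operatorname{err}_n(t)\ge c_\tau$ along the subsequence. □

**Proof of Theorem 6(b).** Suppose $tg\to\tau<\infty$ along a subsequence. Take $x=x_1$, $y=x_2$ and $\varrho=\rho_{\bar\sigma}(x,y)>0$. If $\tau=0$, then eventually $P^t(x,y)=0$.

If $\tau>0$, let $\Lambda(\theta)=\log\int e^{\theta\xi_1}\kappa$. For the ball kernel, $m=1/(d+2)$ and
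$$\int\xi_1^{2j}\kappa=\frac{(2j-1)!!}{(d+2)(d+4)\cdots(d+2j)} .$$
Comparison with Gaussian moments gives $\Lambda(\theta)<m\theta^2/2$ for $\theta>0$.

Take $\theta=\varrho/(m\tau)$ and $\varphi$ as in Section S4. Riemann sums give $\mathbb Ee^{\theta Z}\le e^{\Lambda((1+\epsilon)\theta)+o(1)}$. For the last step of the walk, use $nP(z,y)\le C_{\epsilon,\tau}\,g^{-d}e^{\theta(\varphi(z)-\varphi(y))}$. Since $\hat t\log(1/g)\to0$, letting $n\to\infty$ and then $\epsilon\to0$ gives
$$\limsup\hat t\log(nP^t(x,y))\le-\tau\theta\varrho+\tau^2\Lambda(\theta)<-\frac{\varrho^2}{2m}.\qquad\square$$

**Proof of Theorem 6(c).** We let each vertex enlarge its radius slightly whenever this pushes the walk in the first coordinate direction. Here $\eta\sim\sqrt{\log n/k}$. Put $\epsilon=(\log n)^{-2}$ and $L=\lceil\log^9n\rceil$, and let $v_d$ be the volume of the unit ball. For every point $x$ of the rescaled torus, define sums over vertices $z$ by
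$$U_0(x)=\frac1{kv_d}\sum_{|z-x|\le1}(z-x)_1,\qquad U_1(x)=\frac1{kv_d}\sum_{1<|z-x|\le1+\epsilon}(z-x)_1 .$$
Let $V=U_0+\max(U_1,0)$. Set $\sigma_x=1+\epsilon$ if $U_1(x)>0$, and $\sigma_x=1$ otherwise. These scales are admissible, and $\mathbb E_x\xi_1=(1+O(\epsilon))V(x)$. Write $V_j=\kappa^{*j}*V$.

*Concentration.* We prove the estimates of this step for a Poisson sample of mean size $n$, with failure probability $O(n^{-3})$. Conditioning on the sample size multiplies this by $O(\sqrt n)$, so the estimates hold almost surely in our model. For the Poisson sample, symmetry and a comparison of second and fourth moments give
$$\mu:=\mathbb EV(x)=\tfrac12\mathbb E|U_1(x)|\asymp\sqrt{\epsilon/k}\asymp\eta(\log n)^{-3/2}.$$

Let $\ell=(\epsilon/L)^2$. Bernstein's inequality on a grid of mesh $n^{-2}$ gives
$$|V|\le C\eta,\qquad |V(x)-V(x')|\le C\eta\sqrt\ell\quad\text{for }|x-x'|\le\ell .$$
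These bounds extend off the grid, because only $O(\log n)$ points lie within $O(n^{-2})$ of any of the spheres involved. They are inherited by every $V_j$. Since $k\ge n^\alpha$, the cells of a grid of diameter $\asymp\ell$ have vertex counts with relative error $O(\ell)$. Comparing sums with integrals cell by cell gives
$$PV_j(x)=\kappa_{\sigma_x}*V_j(x)+O(\epsilon\eta/L). \tag{S13}$$

The field $V$ has bounded range of dependence, and truncating it at $C\eta$ changes its mean by $o(\mu)$. Split the integral defining $V_L$ into cubes of side about $1$, and group them into boundedly many classes of independent cubes. The squares of their $\kappa^{*L}$-masses sum to $O(L^{-d/2})$. Hoeffding's inequality and the same grid then give, uniformly,
$$V_L=\mu+O\big(\eta L^{-d/4}\sqrt{\log n}\big)+o(\mu)=(1+o(1))\mu .$$

*A corrector.* The density $\kappa^{*j}$ is radially decreasing. So $\|\partial_i\kappa^{*j}\|_{L^1}$ is twice its one-dimensional marginal density at $0$, which is $O(j^{-1/2})$. Splitting the convolution into two halves gives $\|\nabla^2V_j\|_\infty\le C\eta/j$ for $j\ge4$. Since $\kappa$ has mean zero, differentiation in $\sigma$ yields
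$$\kappa_{\sigma_x}*V_j=V_{j+1}+O\big(\epsilon\eta/(j+1)\big).$$
For $j<4$ the same bound follows from $\|\kappa_{\sigma_x}-\kappa\|_{L^1}\le C\epsilon$.

Put $\phi=\sum_{j<L}V_j$, so that $\|\phi\|_\infty\le CL\eta\to0$. Summing (S13) over $j<L$ gives
$$\mathbb E_x\xi_1+(P-I)\phi(x)=V_L(x)+O(\epsilon\eta\log L)=(1+o(1))\mu .$$

*Conclusion.* Let $Y_j$ be the first coordinate of the walk, lifted to $\mathbb R$. The process $Y_j+\phi(X_j)$ has bounded increments with conditional means $(1+o(1))\mu$. Take $t=\lfloor1/(4\mu g)\rfloor$. Then $tg\eta\asymp(\log n)^{3/2}$ and $\hat t\asymp g\sqrt k\log n\to0$.

The martingale part has variance $O(t)=o(g^{-2})$, so $g(Y_t-Y_0)\to1/4$ in probability. Hence $\mathbb P_x(\rho(x,X_t)\ge1/5)\to1$. If $\operatorname{err}_n(t)\to0$, this probability would be at most $e^{-c/\hat t}\to0$, a contradiction. □
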